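# The Optimal Convergence Exponent of Reward-Independent Barycentric Interpolators in Dimension d ≥ 3

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the barycentric interpolation method of Munos and Moore can converge as a function of the number $N$ of nodes. As in their setting, time delays have the order of the resolution $\delta$ and simplices have diameter $O(\delta)$. The discretization may depend on the dynamics, but not on the reinforcement. In dimension $d\ge3$, already for the dynamics $\dot x=u$, the worst-case error over Lipschitz reinforcements is at least $N^{-2/(3d-1)-o(1)}$, however the nodes are arranged. Nodes placed on the walls of a coarse grid attain this exponent for every problem that satisfies their boundary hypothesis and a convexity condition and has a Lipschitz value function. Full Cartesian grids cannot do better than $N^{-2/(3d)}$ in the worst case.

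## 1 INTRODUCTION

Munos and Moore [MM98] proved that dynamic programming with a barycentric interpolator converges to the value function of a continuous deterministic control problem. They left the rate open, particularly for variable resolution. Their class is large: nodes may be spread unevenly, simplices may be arbitrarily thin, and the interpolator may be discontinuous. We ask how much this freedom can gain.

The earlier rates that we know concern regular meshes of spacing $h\approx N^{-1/d}$. For Lipschitz data the classical order is $h^{1/2}$ [CL84, GT92]. Longer time steps give $h^{2/3}\approx N^{-2/(3d)}$. The closest result is [PAP14], which obtains this order for monotone control problems without semiconcavity and notes that it is optimal for that scheme. The first-order estimates in [AM26, FN26] depend on the regularity of the controls.

We show that, for $d\ge3$, the best exponent among all barycentric schemes chosen before the reinforcement is known is $2/(3d-1)$. The main work is the lower bound. A one-step estimate of numerical diffusion is not enough, because the discretized process may settle on a few nodes that happen to be aligned with the problem. We show that too small a node set cannot contain such favorable nodes for every reinforcement. The tool is a version, for thickened hyperplanes, of the de Bruijn–Erdős–Motzkin theorem [BE48, Mot51].

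*Section 2* defines the interpolators and *Section 3* the control problem. *Section 4* states the results, and *Section 5* discusses their computational meaning. *Sections 6 and 7* prove the lower and upper bounds.

## 2 BARYCENTRIC INTERPOLATORS AND WALLS

Let $\Sigma\subset\mathbb R^d$ be a finite set of *nodes*. A **barycentric interpolator** [MM98] assigns to a point $\eta$ weights $p(\eta|\xi_i)\ge0$ of sum 1 such that $\eta=\sum_i p(\eta|\xi_i)\xi_i$. It averages the nodal values with these weights. The nodes of positive weight form the *stencil* of $\eta$.

Our construction uses the following stencils. Let $\delta/h$ be a positive integer. The **wall points** are the points of $h\mathbb Z^d$ having at least one coordinate in $\delta\mathbb Z$. For a wall point $\xi$, let $Q_\xi$ be the smallest box with corners in $\delta\mathbb Z^d$ that contains $\xi+[-\delta,\delta]^d$. It lies within $c_0\delta$ of $\xi$, where $c_0=2\sqrt d$. Its boundary is tiled by $(d-1)$-dimensional cubes of side $h$ whose vertices are wall points.

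For a velocity $v\ne0$, define $g(v)>0$ by
$$z=\xi+v/g(v)\in\partial Q_\xi ,$$
and put $g(0)=0$. The gauge $g$ is $1/\delta$-Lipschitz, and $|v|/(c_0\delta)\le g(v)\le|v|/\delta$. If $\tau|v|\le\delta$, then
$$\xi+\tau v=(1-\tau g(v))\,\xi+\tau g(v)\,z \tag{1}$$
is a convex combination. Expressing $z$ by multilinear weights on a tile containing it gives barycentric coordinates for $\xi+\tau v$. The stencil is a needle of length $O(\delta)$ and width $O(h)$.

**Remark 1** *Restricting paths to designated points on cell boundaries is a familiar device in geometric approximation algorithms, for example the portals of [Aro98].*

## 3 THE OPTIMAL CONTROL PROBLEM

Let $O\subset\mathbb R^d$ be bounded and open, with $\mathcal C^2$ boundary and outward normal $\vec n$. Let $U$ be a compact subset of a Euclidean space. The state obeys $\dot x=f(x,u)$ and leaves $\bar O$ at time $t^*\le\infty$. The value function is
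$$V(x)=\sup_{u(\cdot)}\Big\{\int_0^{t^*}\gamma^t r(x(t),u(t))\,dt+\gamma^{t^*}R(x(t^*))\Big\},$$
where $0<\gamma<1$. We write $\lambda=\ln(1/\gamma)$. The functions $f,r,R$ are defined for all $x\in\mathbb R^d$ and are Lipschitz in all their variables.

We use two standard consequences of the dynamic programming principle [FS93]. Along any trajectory, until it exits,
$$m(t)=\int_0^t\gamma^s r\,ds+\gamma^tV(x(t))\quad\text{is nonincreasing.} \tag{2}$$
At every point of $O$ where $V$ is differentiable,
$$f(x,u)\cdot DV(x)+r(x,u)\le\lambda V(x)\quad\text{for all }u\in U. \tag{3}$$

The upper bound needs two hypotheses. The first is that of [MM98].

**Hyp 1:** At each $x\in\partial O$, if some control has $f\cdot\vec n\le0$, then some control has $f\cdot\vec n<0$. The same holds with both inequalities reversed.

**Hyp 2:** $V$ is Lipschitz on $\bar O$, and for each $x$ the set $\{(f(x,u),b):u\in U,\ b\le r(x,u)\}$ is convex.

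The convexity condition holds, for example, if $U$ is convex, $f$ is affine in $u$, and $r$ is concave in $u$.

For given dynamics, let $\mathcal R_L$ be the set of pairs $(r,R)$ such that Hyp 2 holds, and $r,R,V$ are $L$-Lipschitz and bounded by $L$ over $\bar O$.

The **integrator** is the system $f(x,u)=u$, with $U$ the closed unit ball of $\mathbb R^d$. It satisfies Hyp 1.

## 4 THE RATE OF CONVERGENCE

Fix positive constants $k_1,k_2,k_3$. Following [MM98], a **scheme of resolution $\delta$** consists of:

- A set $\Sigma$ of $N$ nodes. Those in $O$ are *interior* nodes and the others are *boundary* nodes. Every point of $O$ is within $\delta$ of an interior node, and every point of $\partial O$ is within $\delta$ of a boundary node.
- A finite set $U^\delta\subset U$.
- For each interior node $\xi$ and each $u\in U^\delta$, a delay $\tau\in[k_1\delta,k_2\delta]$ and barycentric coordinates for $\eta=\xi+\tau f(\xi,u)$, with a stencil of diameter at most $k_3\delta$.

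Write $\mathbb E\phi=\sum_ip(\eta|\xi_i)\phi(\xi_i)$. The scheme computes the solution of
$$V^\delta(\xi)=\max_{u\in U^\delta}\{\gamma^\tau\,\mathbb EV^\delta+\tau r(\xi,u)\}\ \text{ on }\Sigma\cap O,\qquad V^\delta=R\ \text{ on }\Sigma\setminus O. \tag{4}$$
Fix a closed ball $\Omega\subset O$. The worst-case error of the scheme is
$$\mathcal E=\sup_{(r,R)\in\mathcal R_L}\ \max_{\Sigma\cap\Omega}|V^\delta-V|.$$
Thus every part of the scheme may be tailored to $f$, but one scheme must serve all reinforcements. Stencils may contain any number of nodes, and $N$ may be much larger than $\delta^{-d}$.

**Theorem 1** *Consider the integrator in dimension $d\ge3$, with $L$ large enough in terms of $O$ and $\gamma$. For every $\varepsilon>0$ there are $c,\delta_0>0$ such that every scheme of resolution $\delta\le\delta_0$ satisfies*
$$\mathcal E\ \ge\ c\Big(\delta+N^{-\varepsilon}\big(N\delta^{(d+1)/2}\big)^{-1/(d-1)}\Big). \tag{5}$$
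*If moreover $\Sigma\subset h\mathbb Z^d$, then $\mathcal E\ge c\,(\delta+h/\sqrt\delta)\ge c\,h^{2/3}$.*

The **wall scheme** uses the wall points within $c_0\delta$ of $O$, a $\delta$-dense set $U^\delta$, and the coordinates (1). Its delays lie in $[\delta/2F,\delta/F]$, where $F=1+\sup_{\bar O\times U}|f|$. For small $\delta$ it is a scheme of resolution $c_0\delta$.

**Theorem 2** *Let $d\ge2$ and assume Hyp 1. There are $c_*,\delta_0,C>0$, depending only on $O,f,U,\gamma,L$, such that for $\delta\le\delta_0$ and $h\le c_*\delta$ the wall scheme has $N\le C\delta^{-1}h^{1-d}$ nodes and*
$$\max_{\Sigma\cap O}|V^\delta-V|\le C\,(\delta+h/\sqrt\delta)\qquad\text{for all }(r,R)\in\mathcal R_L .$$

Since $h\le C(N\delta)^{-1/(d-1)}$, this matches (5) up to the factor $N^{-\varepsilon}$, over the whole range of $h$.

**Corollary** *In the setting of Theorem 1, every scheme has $\mathcal E\ge cN^{-2/(3d-1)-\varepsilon}$. In the setting of Theorem 2, the wall scheme with $h\approx\delta^{3/2}$ has $\mathcal E\le CN^{-2/(3d-1)}$.*

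Indeed, use the first term of (5) if $\delta\ge N^{-2/(3d-1)}$, and the second otherwise. The wall scheme with $h\approx\delta^{3/2}$ has error $O(\delta)$ and $O(\delta^{-(3d-1)/2})$ nodes.

**Remark 2** *If $N=O(\delta^{-d})$, then (5) gives $\mathcal E\ge\delta^{1/2+o(1)}$. With the usual number of nodes, no arrangement improves on the order $1/2$.*

**Remark 3** *The wall scheme comes from an interpolator in the exact sense of [MM98]. There are finitely many pairs $(\xi,u)$. We can therefore choose the delays so that the points $\eta$ with $f(\xi,u)\ne0$ are distinct and are not nodes. The weights are then a function of $\eta$ alone. They are discontinuous, which [MM98] allows.*

## 5 COMPUTATIONAL ISSUES

Under the hypotheses of Theorem 2, accuracy $w$ is reached with $O(w^{-(3d-1)/2})$ wall points. By Theorem 1, a full Cartesian grid needs at least order $w^{-3d/2}$ nodes in the worst case. In dimension 3 these numbers are $w^{-4}$ and $w^{-9/2}$. A grid whose time step is proportional to its spacing needs $w^{-6}$.

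The wall scheme keeps only a fraction $O(h/\delta)$ of the fine grid. One update requires a ray–box intersection and an interpolation on one tile. Equation (4) is a contraction of ratio $1-c\delta$, so $O(\delta^{-1}\log(1/\delta))$ sweeps suffice.

Our results use the exact model. The exact model satisfies the accuracy conditions of [MM98], so the lower bound also limits any rate that could be deduced from those conditions.

## 6 PROOF OF THE LOWER BOUND

We use value functions with a kink along a hyperplane that the scheme does not know. An accurate scheme must contain nodes from which one can move along the kink while hardly diffusing across it. If one node serves many hyperplanes, the incidence lemmas below force its successors to be numerous. This growth cannot continue for long inside a small node set.

### 6.1 Two incidence lemmas

A *cap* of radius $\alpha$ is the set of unit vectors within $\alpha$ of a given unit vector. Hyperplanes carry a unit normal. In this subsection, constants depend only on the parameters of the lemmas.

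**Lemma 1** *Let $n\ge1$ and $\varepsilon,\alpha\in(0,1)$. There is $\kappa>0$, and for each $T\ge1$ there is $c>0$, with the following property. Let $B\subset\mathbb R^n$ be finite and 1-separated, let $\Gamma$ be a cap of radius $\alpha$, and let $\mathcal A$ be a finite set of hyperplanes. Say that a hyperplane is near a point if their distance is at most $T$. Assume:*

*($*$) Whenever $n$ points of $B$, with repetitions allowed, lie on a hyperplane with normal $\zeta\in\Gamma$, some $P\in\mathcal A$ is near all of them and has normal within $\kappa$ of $\zeta$.*

*Then $|\mathcal A|\ge c|B|^{1-\varepsilon}$.*

The counting idea is the classical one of [BE48, Mot51]: a point off a rich hyperplane lies on many hyperplanes. The difficulty is to find a point that is quantitatively off it when $B$ is only assumed to be separated. For related results under non-concentration assumptions, see [BOZ25].

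*Proof.* For $n=1$, each member of $\mathcal A$ is near at most $2T+1$ points, and the claim follows. Let $n\ge2$ and $|B|\ge2$, and argue by induction.

Fix $\theta=\theta(n)<1/(5n)$ such that the following holds. For any cap of radius $\alpha'\le1$, the concentric cap of radius $\alpha'/2$ contains caps $\Gamma_1,\dots,\Gamma_n$ of radius $\theta\alpha'$ with
$$\max_i|a_i\cdot\omega|\ge\theta\alpha'\qquad\text{for all }a_i\in\Gamma_i\text{ and all unit }\omega. \tag{6}$$
As their centers, take the original center and its tilts by $\alpha'/4$ in $n-1$ orthogonal directions.

Put $\Lambda=|B|^{\varepsilon/4}$, $I=\lceil4/\varepsilon\rceil+1$ and $\alpha_*=\theta^I\alpha$. Choose $\kappa\le\theta\alpha_*/100$ so small that $6\kappa$ is valid in the lemma for the parameters $(n-1,\varepsilon/2,\alpha_*/4)$.

*Step 1: regularization.* Call $(B',\Gamma',M)$ admissible if each $P\in\mathcal A$ with normal in $\Gamma'$ is near at most $M$ points of $B'$. Start from $(B,\Gamma,|B|)$. As long as possible, pass to an admissible triple $(B'',\Gamma'',M/\Lambda)$, where $B''\subset B'$, $|B''|\ge\theta|B'|$, and $\Gamma''\subset\Gamma'$ is a cap with $\theta$ times the radius of $\Gamma'$.

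During the first $I$ steps, ($*$) applied to the center of the current cap shows that every point is near a hyperplane with normal in that cap. Hence $M\ge1$. Since $|B|/\Lambda^I<1$, the process stops in fewer than $I$ steps. Let $(B',\Gamma',M)$ be the last triple.

Let $\deg b$ count the $P\in\mathcal A$ that are near $b$ and have normal in $\Gamma'$. The degrees of the points of $B'$ sum to at most $M|\mathcal A|$. So
$$B^*=\{b\in B':\deg b\le2M|\mathcal A|/|B'|\}$$
contains at least half of $B'$. It suffices to find $b'\in B^*$ with
$$\deg b'\ge c\,(M/\Lambda)^{1-\varepsilon/2}, \tag{7}$$
because then $|\mathcal A|\ge c|B'|M^{-\varepsilon/2}/\Lambda\ge c|B|^{1-\varepsilon}$. All degrees are at least 1, so we may assume that $M/\Lambda$ exceeds any given constant.

*Step 2: a transversal point.* Take the caps $\Gamma_i$ of (6) inside $\Gamma'$. Separately for each $i$, remove greedily from $B^*$ disjoint *groups*. Each group consists of more than $M/\Lambda$ points near one hyperplane of $\mathcal A$ with normal in $\Gamma_i$. Fewer than $\theta|B'|$ points remain, since otherwise Step 1 could continue.

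Call a point of a group $Z$ *dense* if at least $c_1|Z|$ points of $Z$ lie within $\frac\kappa2\operatorname{diam}Z$ of it. We can split $Z$ into $O(\kappa^{-n})$ parts of at most that diameter. So for small $c_1$, at most $\theta|Z|$ points of $Z$ are not dense.

Since $2n\theta<1/2$, some $b\in B^*$ is dense in groups $Z_1,\dots,Z_n$, one for each cap. Let $P_i$ be their hyperplanes, with normals $a_i\in\Gamma_i$. Let $b'$ be a point of $\bigcup_iZ_i$ farthest from $b$, say $b'\in Z_j$. Put $\ell=|b-b'|$ and $\omega=(b-b')/\ell$.

The groups are large and 1-separated, so $\ell$ is large and $|a_j\cdot\omega|\le2T/\ell\le\kappa$. By (6), some $i$ has $|a_i\cdot\omega|\ge\theta\alpha_*$. Since $\operatorname{diam}Z_i\le2\ell$, the set $Z$ of points of $Z_i$ within $\kappa\ell$ of $b$ has at least $c_1M/\Lambda$ elements.

*Step 3: projection.* Project $Z$ from $b'$ onto $H=b+\omega^\perp$. The image of $z$ is $\bar z=b'+s(z-b')$, where $\frac12\le s\le2$, and $|\bar z-b|\le2\kappa\ell$. Each projecting ray makes an angle at least $\theta\alpha_*/2$ with $P_i$.

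The points whose images are within 1 of $\bar z$ lie within 2 of the ray through $z$, and within $T$ of $P_i$. They lie in a set of bounded diameter, so their number is bounded. Hence the images contain a 1-separated set $\bar B$ with $|\bar B|\ge cM/\Lambda$.

Let $\bar\Gamma$ be the cap in $\omega^\perp$ of radius $\alpha_*/4$ centered at the normalized projection of $a_j$. Suppose that $\bar z_1,\dots,\bar z_{n-1}\in\bar B$ lie on a hyperplane of $H$ with normal $\bar\zeta\in\bar\Gamma$. Together with $b'$, it spans a hyperplane of $\mathbb R^n$ that contains $b',z_1,\dots,z_{n-1}$. The normal of the latter is within $2\kappa$ of $\bar\zeta$, and so belongs to $\Gamma'$.

By ($*$), some $P\in\mathcal A$ is near these $n$ points and has normal within $3\kappa$ of $\bar\zeta$. This normal also belongs to $\Gamma'$, so $P$ is counted in $\deg b'$. The trace $P\cap H$ passes within $6T$ of $\bar z_1,\dots,\bar z_{n-1}$, and its normal in $H$ is within $6\kappa$ of $\bar\zeta$. The induction hypothesis, applied to these traces, gives (7). ∎

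**Lemma 2** *Let $k\ge2$ and $\varepsilon\in(0,1)$. There are $\kappa\in(0,\frac12)$ and $C$ with the following property. Let $E$ be a Borel subset of the ball of radius 2 in $\mathbb R^k$, let $0<t\le1$, and let $\mathcal A$ be a set of at most $M$ unit vectors, where $M\ge1$. Suppose that for every unit $\zeta$ and all $x^1,\dots,x^{k-1}\in E\cap\zeta^\perp$, some $a\in\mathcal A$ satisfies $|a-\zeta|\le\kappa$ and $|a\cdot x^i|\le t$ for all $i$. Then $\operatorname{vol}E\le CMt^{k-1-\varepsilon}$.*

*Proof.* The points with $\|x\|_\infty\le t$ have volume $O(t^k)$. The rest of $E$ splits into $O(\log(2/t))$ pieces on which $D\le\pm x_i=\|x\|_\infty\le2D$, with $t\le D\le2$. Consider one piece, say with $i=k$ and sign $+$. Write $x=(x',x_k)$ and
$$\bar x=\frac Dt\,\frac{x'}{x_k}\in\mathbb R^{k-1}.$$
Let $B$ be a maximal 1-separated set of images. Then $|B|\le Ct^{1-k}$, and the piece has volume at most $C|B|t^{k-1}$.

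Suppose that $k-1$ points of $B$ lie on the hyperplane $\bar\zeta\cdot\bar x+qD/t=0$, where $|\bar\zeta|=1$. Then $|q|\le\sqrt k$, and their preimages are orthogonal to $\zeta=(\bar\zeta,q)/\sqrt{1+q^2}$. The hypothesis provides $a=(a',a_k)$, and $|a'|\ge1/(2\sqrt k)$ if $\kappa$ is small.

The hyperplane $a'\cdot\bar x+a_kD/t=0$ passes within $2\sqrt k$ of the given points, and its normal is within $O(\kappa)$ of $\bar\zeta$. Lemma 1, with exponent $\varepsilon/(2k)$, gives $|B|\le CMt^{-\varepsilon/2}$. Summing over the pieces proves the claim. ∎

### 6.2 The test problems

Put $w=\mathcal E$ and $k=d-1$. Constants may now depend on $\varepsilon,O,\Omega,\gamma$ and $k_1,k_2,k_3$. We regard the weights as transition probabilities. Each transition has length $O(\delta)$.

**Lemma 3** *We have $\delta\le Cw$, and $U^\delta$ is $Cw$-dense in $U$.*

*Proof.* Start within $\delta$ of the center of $\Omega$. Under any controls, the first $c/\delta$ steps start at interior nodes, and the discount stays bounded below during these steps.

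Take $r=\lambda$ and $R=1$, so that $V=1$. Then $V^\delta-1$ solves (4) with boundary value 0 and one-step reinforcement $\gamma^\tau-1+\lambda\tau\ge c\delta^2$. Hence $w\ge c\delta$.

Next take $r=-|u-u_0|$ and $R=0$, where $u_0\in U$. Then $V=0$, while $V^\delta\le-c\operatorname{dist}(u_0,U^\delta)$ at the starting node. ∎

The covering condition gives $N\ge c\delta^{-d}$, and it gives $h\le C\delta$ when $\Sigma\subset h\mathbb Z^d$. The lower bounds claimed in Theorem 1 are therefore at most a constant multiple of $c$. So we may assume that $w$ is smaller than any given constant.

Place the origin at a point of the ball concentric with $\Omega$ and of half its radius. This point will be chosen in Section 6.4, and no constant depends on it. Write $x=(x',x_d)$. For $\beta$ in the unit ball of $\mathbb R^k$, set
$$y_\beta(x)=x_d-\beta\cdot x',\qquad R=|y_\beta|,\qquad r(x,u)=\lambda|y_\beta(x)|-|y_\beta(u)|.$$
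Along any trajectory, $\frac d{dt}(\gamma^t|y_\beta(x)|)\le-\gamma^tr$, with equality for $u=0$. Hence $V=|y_\beta|$. These problems, and those of Lemma 3, belong to $\mathcal R_L$ for large $L$. Let $W_\beta$ be the solution of (4). It is continuous in $\beta$, so all the parameter sets below are Borel.

We first show that
$$W_\beta\ge|y_\beta|-Cw\quad\text{on }\Sigma. \tag{8}$$
Use a control with $|u|\le Cw$. By Jensen's inequality and $\gamma^\tau-1+\lambda\tau\ge0$, the function $\Delta=W_\beta-|y_\beta|$ satisfies $\Delta(\xi)\ge\gamma^\tau\mathbb E\Delta-C\tau w$ at interior nodes. It vanishes at boundary nodes. Evaluating at its minimum gives (8).

For a large constant $A$ and $|\sigma|\le1$, define
$$\Phi(\xi)=W_\beta(\xi)+Aw|\xi'|-\sigma y_\beta(\xi),\qquad G_\beta(\sigma)=\min_\Sigma\Phi,\qquad e_{\beta,\sigma}=\Phi-G_\beta(\sigma)\ge0.$$
We call $e=e_{\beta,\sigma}$ the *excess*. Until $A$ is fixed, constants do not depend on it, and we assume $A\delta\le1$.

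By (8), $G_\beta\ge-Cw$. Evaluating $\Phi$ at a node within $\delta$ of the origin gives $G_\beta\le Cw$. From now on a *parameter* is a pair $(\beta,\sigma)$ with $|\beta|\le1$ and $|\sigma|\le\frac12$. For any parameter, these bounds and (8) yield
$$\tfrac12|y_\beta(\xi)|+Aw|\xi'|\le e(\xi)+Cw,\qquad|W_\beta(\xi)|\le C(e(\xi)+w). \tag{9}$$

For a unit vector $\zeta\in\mathbb R^k$, let $u(\beta,\zeta)$ be a control in $U^\delta$ nearest to $\frac12(\zeta,\beta\cdot\zeta)$. We choose it to depend on $\beta$ only through $\beta\cdot\zeta$. By Lemma 3, it satisfies $|y_\beta(u)|\le Cw$ and $u'=\zeta/2+O(w)$.

For this control $r\ge-Cw$, so (4) gives $\mathbb EW_\beta\le\gamma^{-\tau}(W_\beta(\xi)+C\tau w)$. The barycentric property gives $\mathbb Ey_\beta=y_\beta(\xi)+O(\delta w)$. Together with (9), these show that at every interior node
$$\mathbb Ee\le(1+C\delta)\,e(\xi)+C\delta w+Aw\,(\mathbb E|x'|-|\xi'|). \tag{10}$$

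**Lemma 4** *If $A$ is large enough, every node of zero excess satisfies $|\xi'|\le C\delta$ and $|\xi_d|\le Cw$.*

*Proof.* By (9), $|\xi'|\le C/A$ and $|y_\beta(\xi)|\le Cw$, so $\xi$ is interior. If $\xi'\ne0$, apply (10) with $\zeta=-\xi'/|\xi'|$. The inequality $|a+b|\le|a|+a\cdot b/|a|+|b|^2/(2|a|)$ gives
$$\mathbb E|x'|-|\xi'|\le-k_1\delta/3+C\delta^2/|\xi'|.$$
If $|\xi'|/\delta$ exceeds a suitable constant, then (10) reads $0\le C\delta w-Ak_1\delta w/4$. This is false for large $A$. Thus $|\xi'|\le C\delta$, and $|\xi_d|\le|y_\beta(\xi)|+|\xi'|\le Cw$. ∎

Fix such an $A$. The last term of (10) is now $O(\delta w)$.

### 6.3 Nodes of small excess

The next lemma uses the fact that the transitions do not depend on the reinforcement. Let $\kappa$ be given by Lemma 2.

**Lemma 5** *There is a constant $K\ge1$ with the following property. Let $\xi\in\Sigma\cap\Omega$, let $\mu\ge\delta w$, and let $\zeta\in\mathbb R^k$ be a unit vector. Suppose that $e(\xi)\le\mu$ for each of at most $2k$ parameters that share the same value of $\beta\cdot\zeta$. Then some node $\xi+a$ has excess at most $K\mu$ for all these parameters, and*
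$$|a|\le K\delta,\qquad|a'|\ge\delta,\qquad\big|\,a'/|a'|-\zeta\,\big|\le\kappa .$$

*Proof.* Apply the common control $u=u(\beta,\zeta)$ for a large fixed number $n_0$ of steps. For small $\delta$ the chain stays in $O$. Its displacement is $a=Su+X$, where $S\ge k_1n_0\delta$ is the elapsed time and $X$ is a sum of $n_0$ martingale differences of size at most $k_3\delta$.

With probability at least $3/4$, $|X|\le2k_3\sqrt{n_0}\,\delta$. For large $n_0$ and small $w$, this implies the three conditions on $a$.

By (10), each final excess has expectation at most $C\mu$. Excesses are nonnegative, so with probability at least $3/4$ all of them are at most $8kC\mu$. Some outcome belongs to both events. ∎

Nodes of small excess have nearly the same height $y_\beta$, for two reasons.

First, suppose that $\xi$ and $\tilde\xi$ both have excess at most $\mu$ for both $(\beta,\sigma)$ and $(\beta,\tilde\sigma)$. Subtracting the excesses gives
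$$|\sigma-\tilde\sigma|\,|y_\beta(\tilde\xi-\xi)|\le2\mu. \tag{11}$$

Second, $G_\beta$ is concave and $O(w)$ on $[-1,1]$, so it is $Cw$-Lipschitz on $[-\frac34,\frac34]$. The nonnegative function
$$D_\beta(\sigma)=2G_\beta(\sigma)-G_\beta(\sigma+\sqrt\delta)-G_\beta(\sigma-\sqrt\delta)$$
therefore has integral $O(\delta w)$ over $[-\frac12,\frac12]$. Let $\mathcal G$ be the set of parameters with $D_\beta(\sigma)\le C\delta w$. We take $C$ so large that, for each $\beta$, the corresponding set of $\sigma$ has length at least $\frac12$.

If $\xi$ and $\tilde\xi$ have excess at most $\mu$ for $(\beta,\sigma)$, use them as competitors in the minima $G_\beta(\sigma\pm\sqrt\delta)$. This gives $\sqrt\delta\,|y_\beta(\tilde\xi-\xi)|\le2\mu+D_\beta(\sigma)$. Hence
$$|y_\beta(\tilde\xi-\xi)|\le C\mu/\sqrt\delta\qquad\text{if }(\beta,\sigma)\in\mathcal G\text{ and }\mu\ge\delta w. \tag{12}$$

### 6.4 Proof of Theorem 1

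Let $J=\lceil1/\varepsilon\rceil$. For $0\le j\le J$, define
$$Y_j=\{|x'|\le(j+1)K'\delta,\ |x_d|\le(j+1)K'w\},$$
$$S_j(\beta,\sigma)=\{\xi\in\Sigma\cap Y_j:\ e_{\beta,\sigma}(\xi)\le K^j\delta w\}.$$
We take $K'$ so large that $S_0$ is never empty (Lemma 4), and that a displacement of length at most $K\delta$ takes $Y_j$ into $Y_{j+1}$ (Lemma 3). For small $w$, $Y_J\subset\Omega$.

By averaging over the position of the origin, we can choose it so that
$$m:=|\Sigma\cap Y_J|\le CN\delta^kw. \tag{13}$$
For every parameter, $1\le|S_0|\le\dots\le|S_J|\le m$.

**Lemma 6** *For each node $\xi$, each $j<J$ and each $M\ge1$, the set*
$$\Pi=\{(\beta,\sigma)\in\mathcal G:\ \xi\in S_j(\beta,\sigma),\ |S_{j+1}(\beta,\sigma)|\le M\}$$
*has volume at most $CMw^{k-1}\delta^{1-k/2-\varepsilon}\log(1/\delta)$.*

*Proof.* For $0<s<1$, let $B_s$ be the set of $\beta$ whose fiber in $\Pi$ has length greater than $s$. For each such $\beta$, select two points $\sigma_\beta,\tilde\sigma_\beta$ of the fiber at distance at least $s$. Suppose that $B_s$ is nonempty, and fix $\beta_0\in B_s$.

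Let $\zeta$ be a unit vector, and let $\beta_1,\dots,\beta_{k-1}\in B_s$ satisfy $(\beta_i-\beta_0)\cdot\zeta=0$. Apply Lemma 5 to the $2k$ parameters $(\beta_i,\sigma_{\beta_i})$ and $(\beta_i,\tilde\sigma_{\beta_i})$, $0\le i<k$. The resulting node $\xi+a$ belongs to $S_{j+1}$ for each of them. By (11) and (12),
$$|y_{\beta_i}(a)|\le\frac{C\delta w}{\max(s,\sqrt\delta)}\qquad(0\le i<k).$$
Since $y_{\beta_0}(a)-y_{\beta_i}(a)=(\beta_i-\beta_0)\cdot a'$ and $|a'|\ge\delta$, we obtain
$$\Big|(\beta_i-\beta_0)\cdot\frac{a'}{|a'|}\Big|\le t:=\frac{Cw}{\max(s,\sqrt\delta)} .$$

All the nodes obtained in this way lie in the single set $S_{j+1}(\beta_0,\sigma_{\beta_0})$. So at most $M$ unit vectors $a'/|a'|$ occur. Apply Lemma 2 to $B_s-\beta_0$. As $t\ge c\delta$, it gives
$$\operatorname{vol}B_s\le CM\delta^{-\varepsilon}t^{k-1}.$$
This bound is trivially true if $t>1$. Finally, $\operatorname{vol}\Pi=\int_0^1\operatorname{vol}B_s\,ds$, and for $k\ge2$
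$$\int_0^1\max(s,\sqrt\delta)^{1-k}ds\le C\delta^{1-k/2}\log(1/\delta).\qquad∎$$

For each parameter there is $j<J$ with $|S_{j+1}|\le m^{1/J}|S_j|$. Sort the parameters by this $j$ and by the dyadic size of $|S_{j+1}|$. We obtain $j$, $M$ and a set $\mathcal G'\subset\mathcal G$ of volume at least $c/\log(2m)$ on which
$$|S_{j+1}|\le M\qquad\text{and}\qquad|S_j|\ge M/(2m^{1/J}).$$
Integrate $|S_j|$ over $\mathcal G'$, and apply Lemma 6 to each of the $m$ nodes of $Y_J$:
$$\frac{cM}{m^{1/J}\log(2m)}\le\int_{\mathcal G'}|S_j|\le CmMw^{k-1}\delta^{1-k/2-\varepsilon}\log(1/\delta).$$
Using (13), $m\le N$ and $1/\delta\le CN$, we conclude that
$$1\le CN^{1+3\varepsilon}\,w^{k}\,\delta^{1+k/2}.$$
Here $k=d-1$ and $1+k/2=(d+1)/2$. After renaming $\varepsilon$, this inequality and Lemma 3 prove (5).

Now suppose that $\Sigma\subset h\mathbb Z^d$. Let $\zeta$ be the first coordinate vector and let $\beta=h\zeta/(K''\delta)$, where the constant $K''\ge2K$ is large enough that $|\beta|\le1$. Choose $\sigma$ with $(\beta,\sigma)\in\mathcal G$, and apply Lemma 5 to a node of zero excess, with $\mu=\delta w$.

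The displacement has $a_d\in h\mathbb Z$ and $\beta\cdot a'\in[h/(2K''),\,h/2]$. Thus $|y_\beta(a)|\ge ch$, and (12) gives $h\le Cw\sqrt\delta$. With Lemma 3, this proves the last assertion of Theorem 1. ∎

## 7 PROOF OF THE UPPER BOUND

In this section $w=\delta+h/\sqrt\delta$, which is small when $\delta$ is small. We compare $V^\delta$ with two regularizations of $V$ at scale $w$. The devices are standard: mollification [Kry97, PAP14], sup-convolution [LL86], and an inward shift at the boundary [Son86]. The gain comes from handling the long direction of a needle exactly, so that only its width causes a second-order error.

### 7.1 Description of one step

The set $\bar O$, enlarged by $c_0\delta$, meets $O(1/\delta)$ walls, and each contains $O(h^{1-d})$ nodes. This proves the bound on $N$.

At an interior node $\xi$, set $D_v\phi=g(v)[\phi(z)-\phi(\xi)]$ and $D_0\phi=0$. If $z,\tilde z$ correspond to nonzero velocities $v,\tilde v$, then
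$$g(\tilde v)\,|z-\tilde z|\le|v-\tilde v|+\frac{|v|}{g(v)}|g(v)-g(\tilde v)|\le C|v-\tilde v|.$$
It follows that
$$|D_v\phi-D_{\tilde v}\phi|\le C\operatorname{Lip}(\phi)\,|v-\tilde v|, \tag{14}$$
and this also holds if one velocity vanishes.

Let $I\phi(z)$ be the value interpolated on the tile. For bounded Lipschitz $\phi$ and $v=f(\xi,u)$, formula (1) gives
$$\gamma^\tau\mathbb E\phi+\tau r-\phi(\xi)=\tau\big[D_v\phi+r-\lambda\phi(\xi)\big]+\gamma^\tau\tau g(v)\big[I\phi(z)-\phi(z)\big]+O(\tau^2). \tag{15}$$
If $D^2\phi\le C/w$, the middle term is at most $C\tau h^2/(\delta w)\le C\tau w$. If $D^2\phi\ge-C/w$ in the sense of semiconvexity, it is at least $-C\tau w$.

Let $\rho$ be a $\mathcal C^2$ function with bounded first and second derivatives that equals the signed distance near $\partial O$, positive inside. Let $\partial^+$ be the set of boundary points where some control points strictly outward. Let $\partial^-$ be the set where some control points strictly inward. By Hyp 1, both sets are open and closed in $\partial O$. By compactness there is $\nu>0$ such that, for small $\delta$:

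- near $\partial^+$, some $u\in U^\delta$ has $f\cdot\nabla\rho\le-\nu$;
- near $\partial^-$, some $u\in U^\delta$ has $f\cdot\nabla\rho\ge\nu$;
- near $\partial O\setminus\partial^+$, every control has $f\cdot\nabla\rho\ge\nu$.

Trajectories exit only through $\partial^+$. We have $V\ge R$ on $\partial^+$, and $V=R$ on $\partial O\setminus\partial^-\subset\partial^+$.

If $\xi\in O$ is near $\partial O$ and $f\cdot\nabla\rho\ge\nu$, then $\rho(z)\ge\nu\delta/(2F)$. For small $c_*$, the whole stencil then lies in $O$. In particular, every boundary node that can be reached from an interior node is within $C\delta$ of $\partial^+$.

### 7.2 The inequality $V^\delta\le V+Cw$

For a large constant $K$, the map $\Theta=\mathrm{id}+Kw\nabla\rho$ sends the $(c_0+1)w$-neighborhood of $O$ into $O$, and $D\Theta=\mathrm{Id}+O(w)$. Let $\phi$ be the mollification of $V\circ\Theta$ at scale $w$. Then $|\phi-V|\le Cw$ on $\bar O$. Within $c_0\delta$ of $O$, we have $|D\phi|\le C$ and $|D^2\phi|\le C/w$, and (3) gives
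$$f\cdot D\phi+r\le\lambda\phi+Cw.$$

Now $D_v\phi$ is the average of $v\cdot D\phi$ over the segment $[\xi,z]$. Hence $D_v\phi+r(\xi,u)\le\lambda\phi(\xi)+Cw$ for $v=f(\xi,u)$. By (15),
$$\gamma^\tau\mathbb E\phi+\tau r\le\phi(\xi)+C\tau w$$
for every control.

At reachable boundary nodes, $\phi\ge R-Cw$. Let $\mu$ be the maximum of $V^\delta-\phi$ over these nodes and the interior nodes. If it is attained at an interior node, then $\mu\le\gamma^\tau\mu+C\tau w$. In either case $\mu\le Cw$.

### 7.3 The inequality $V^\delta\ge V-Cw$

We first show that, for some constant $A$,
$$V^\delta\ge R-A\rho-C\delta\quad\text{at the nodes within a fixed small distance }\rho_1\text{ of }\partial^+. \tag{16}$$
Put $\psi=R-A\rho$. At an interior node of this strip with $\rho\le\rho_1/2$, an outward control gives $\mathbb E\rho\le\rho(\xi)-\tau\nu/2$ and $\mathbb ER\ge R(\xi)-C\tau$. For large $A$ and small $\delta$, it follows that $\gamma^\tau\mathbb E\psi+\tau r\ge\psi(\xi)$.

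Where $\rho\ge\rho_1/2$, we have $V^\delta\ge\psi$ for large $A$, because $V^\delta$ is uniformly bounded. At boundary nodes, $V^\delta\ge\psi-C\delta$. Evaluating $V^\delta-\psi$ at its minimum over the strip proves (16).

Now define, for a large constant $K$,
$$\phi(x)=K\rho(x)+\max_{y\in\bar O}\Big\{V(y)-K\rho(y)-\frac{|x-y|^2}{2w}\Big\}.$$
For $x$ within $c_0\delta$ of $O$, every maximizer satisfies $|x-y|\le Cw$. In that region $\phi$ is Lipschitz and $D^2\phi\ge-C/w$. Also $|\phi-V|\le Cw$ on $\bar O$.

Call an interior node $\xi$ *terminal* if $\operatorname{dist}(\xi,\partial^+)\le Cw$ and $\phi(\xi)\le R(\xi)+Cw$. Call it *regular* if some $u\in U^\delta$ has its stencil in $O$ and satisfies
$$D_{f(\xi,u)}\phi+r(\xi,u)\ge\lambda\phi(\xi)-Cw. \tag{17}$$
We claim that every interior node is terminal or regular. Let $y$ be a maximizer for $\phi(\xi)$.

*Case 1: $\operatorname{dist}(\xi,\partial O)>c_0\delta$.* All stencils lie in $O$. Follow a $\delta^2$-optimal trajectory $y(t)$ from $y$, with control $u(t)$. Stop at the first time $s$ at which it exits, or $\xi+y(s)-y\in\partial Q_\xi$, or $s=1$.

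If it exits, then $y(s)\in\partial^+$. By (2) and near-optimality, $V(y(s))\le R(y(s))+\delta^2/\gamma$. Since $|y(s)-\xi|\le Cw$, the node is terminal.

Otherwise $s\ge c\delta$. Put $b=y(s)-y$. The function in (2) decreases by at most $\delta^2$ along this trajectory, so
$$V(y+b)-V(y)\ge\int_0^s(\lambda V-r)\,dt-\delta^2/\gamma.$$
Using $y+b$ as a competitor for $\phi(\xi+b)$ gives
$$\phi(\xi+b)-\phi(\xi)\ge V(y+b)-V(y)-Cw|b|.$$
Since $|b|\le Fs$ and the trajectory stays within $Cw$ of $\xi$, these two inequalities imply
$$\frac{\phi(\xi+b)-\phi(\xi)}s\ge\lambda\phi(\xi)-\frac1s\int_0^sr(\xi,u(t))\,dt-Cw.$$
If $\xi+b\in\partial Q_\xi$, the left side equals $D_{b/s}\phi$. If not, then $s=1$, and both quantities are $O(\delta)$.

By the convexity in Hyp 2, some $u\in U$ satisfies
$$f(\xi,u)=\frac1s\int_0^sf(\xi,u(t))\,dt=\frac bs+O(w),\qquad r(\xi,u)\ge\frac1s\int_0^sr(\xi,u(t))\,dt.$$
Replace $u$ by a nearest control in $U^\delta$ and apply (14). This gives (17).

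*Case 2: $\operatorname{dist}(\xi,\partial O)\le c_0\delta$.* If the nearest boundary point is not in $\partial^-$, then $V=R$ there and $\xi$ is terminal. Otherwise, choose $u\in U^\delta$ such that $v=f(\xi,u)$ satisfies $v\cdot\nabla\rho(\xi)\ge\nu$. Its stencil lies in $O$. Put
$$P=K\nabla\rho(\xi)+(y-\xi)/w.$$
For $w$ small in terms of $K$, we have the following three estimates.

- Keeping $y$ as a competitor gives $\phi(x)\ge\phi(\xi)+P\cdot(x-\xi)-|x-\xi|^2/w$. Hence $D_v\phi\ge P\cdot v-c_0F$.
- Since $\rho(y)\ge0$ and $\rho(\xi)\le c_0w$, Taylor's formula gives $P\cdot\nabla\rho(\xi)\ge K-c_0-1$.
- Varying $y$ on its level set of $\rho$ shows that the component of $(y-\xi)/w$ orthogonal to $\nabla\rho(y)$ has norm at most $L$. So the component of $P$ orthogonal to $\nabla\rho(\xi)$ has norm at most $L+1$.

Therefore
$$D_v\phi\ge(K-c_0-1)\nu-(L+1+c_0)F.$$
For small $w$, the quantity $\lambda\phi-r$ is bounded independently of $K$. So (17) holds for large $K$, and the claim is proved.

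Let $\mu$ be the minimum of $V^\delta-\phi$ over the interior nodes. If it is attained at a terminal node, (16) gives $\mu\ge-Cw$. If it is attained at a regular node, (15) and (17) give $\mu\ge\gamma^\tau\mu-C\tau w$, so again $\mu\ge-Cw$. This proves Theorem 2. ∎

## FUTURE WORK

We do not know whether the factor $N^{-\varepsilon}$ in (5) can be removed. Our lower bound does not cover the plane, nor schemes whose nodes or stencils are adapted to the reinforcement. An intermediate question is the best exponent in high dimension when the nodes are fixed in advance but the stencils may be chosen once the reinforcement is known.
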